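\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathbf 1}

\begin{document}

\title[Non-explosion of infinite systems of spiking neurons]{Non-explosion of infinite systems of spiking neurons with growing excitatory weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider infinite Galves--L\"ocherbach systems with Lipschitz intensities, a drift and weights of both signs. For summable initial intensities, the mean number of spikes in finite time is finite if the weighted sum over excitatory paths of length $n$ has $n$-th root $o(n)$. This order is optimal. On networks of polynomial growth with rapidly decaying initial intensities, the reset allows an excitatory output of order $n\log n$ at distance $n$. Without summability, the reset yields a quadratic criterion under which, if the inhibitory inputs satisfy a finiteness condition, there is a solution in which each neuron spikes finitely often in finite time. For excitatory systems with intensities uniformly comparable to $1+x$ and uniformly Lipschitz, at most linear drift, and non-zero weights bounded above and below, this criterion is necessary and sufficient on every directed graph. We also show that three of the four conditions in a non-explosion theorem of Papageorgiou do not, as stated, prevent explosion.
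\end{abstract}

\maketitle

\section{Introduction}

We consider countably many neurons, each described by a non-negative membrane potential. At potential $x$, neuron $i$ spikes with intensity $\phi_i(x)$, where $\phi_i$ has Lipschitz constant $\ell_i$. The spike resets its potential to zero and changes that of neuron $j$ by a synaptic weight $W_{ij}$. Between spikes the potentials drift towards zero. We ask how strong the excitation can be before infinitely many spikes occur in finite time.

Galves and L\"ocherbach \cite{GL} introduced the model under the Property of Uniform Summability (PUS),
\begin{equation}\label{PUS}
\sup_i\sum_j|W_{ji}|<\infty .
\end{equation}
Infinite systems with bounded intensities are constructed in \cite{HL}, \cite{FGGL} and \cite{GM}. General particle systems on graphs of unbounded degree are constructed in \cite{Gu}, with rates bounded site by site. For unbounded intensities, finite networks with reset are treated in \cite{QBS}. Delattre, Fournier and Hoffmann \cite{DFH} construct infinite Hawkes processes, which have no reset, when the interaction matrix is bounded on a weighted $\ell^1$ space.

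The closest work is that of Papageorgiou \cite{P}. Theorem 2.1 there asserts that the mean number of spikes is finite under a summability condition (L) and any one of four conditions (A)--(D) on the weights. Its proof, like the later one in \cite{P2} for reinforced synapses, is a Gronwall estimate for $\sum_i\ell_ix^i$. It requires the excitatory output $\sum_jW_{ij}^+\ell_j$ of a neuron, less the contribution of the drift, to be bounded uniformly in $i$. Together with (L), condition (B) gives such a bound. Conditions (A), (C) and (D) do not, and we exhibit systems that satisfy them and explode.

Our purpose is to remove the uniform bound and to find what replaces it. Put $\lambda_{ij}=W_{ij}^+\ell_j$, and let $Z_n(i)$ be the total $\lambda$-weight of the paths of length $n$ that leave $i$. A bounded output gives $Z_n^{1/n}=O(1)$. Theorem \ref{total} obtains the conclusion of \cite[Theorem 2.1]{P} when the $n$-th root of $Z_n$, summed against the initial data, is $o(n)$. A version that includes the drift contains case (B). The theorem also allows an output of order $n\log n$ at distance $n$, on networks of polynomial growth with rapidly decaying initial data. It makes no assumption on the inhibitory weights. Neither the order $o(n)$ nor the power of the logarithm can be improved.

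When all neurons are spontaneously active at rates bounded below, one can only ask that each of them spikes finitely often. For bounded initial data, the relevant quantity is the nested radical
\begin{equation}\label{rad}
R_i=\sqrt{1+\sum_j\lambda_{ji}\sqrt{1+\sum_k\lambda_{kj}\sqrt{1+\cdots}}}\ .
\end{equation}
If $R_i<\infty$ and $\sum_jW_{ji}^-R_j<\infty$ for each $i$, then a solution exists (Theorem \ref{local} and Corollary \ref{radical}). This allows the sums in \eqref{PUS} to grow doubly exponentially with the distance. Theorem \ref{iff} proves the converse for excitatory networks with uniformly Lipschitz intensities comparable to $1+x$, at most linear drift and, for instance, non-zero weights bounded above and below. In that class, on any directed graph, a solution exists if and only if all the $R_i$ are finite. We do not study the uniqueness of these solutions, or invariant measures.

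Several ingredients come from earlier work. Comparison with a branching process goes back to \cite{HO}. The almost sure part of Theorem \ref{total} adapts the criterion of Pemantle and Peres \cite{PP} for first-passage percolation on trees, including their use of a convex minorant. The gain of a moment through the reset is used for a mean-field model in \cite{FL}, and a square-root relation between input and output rates appears in the replica mean-field limit \cite{BT}. The doubly exponential scale for scalar nested radicals is classical \cite{He}.

Section \ref{sec2} begins with the model and two basic estimates. Subsection \ref{s1} concerns the total number of spikes, Subsection \ref{s2} the spikes of a single neuron, and Subsection \ref{s3} the necessary and sufficient condition.

\section{Finite-time behaviour}\label{sec2}

Let $W_{ij}\in\R$ for $i,j\in\N$, with $W_{ii}=0$, and write $w_{ij}=W_{ij}^+$ and $v_{ij}=W_{ij}^-$. Let $\phi_i:\R_+\to\R_+$ be Lipschitz with constant $\ell_i>0$, and let $a_i\ge0$. As in \cite{P2}, the function $g:\R_+\to\R_+$ is locally Lipschitz with $g(0)=0$, so that the drift defines a flow on $\R_+$.

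A \emph{solution} started from $x\in\R_+^\N$ consists of a filtered probability space, independent Poisson measures $\pi^i$ on $\R_+^2$ with intensity $ds\,dz$, and adapted c\`adl\`ag processes $X^i\ge0$. The family $\pi=(\pi^i)$ is adapted, and its restriction to times after $t$ is independent of $\F_t$. We require, with all terms finite,
\begin{align}
N^i_t&=\int_0^t\!\!\int_0^\infty\I_{\{z\le\phi_i(X^i_{s-})\}}\pi^i(ds,dz),\label{eqN}\\
X^i_t&=x^i-a_i\int_0^tg(X^i_s)ds-\int_0^tX^i_{s-}dN^i_s\notag\\
&\qquad+\sum_jw_{ji}N^j_t-\sum_j\int_0^t(v_{ji}\wedge X^i_{s-})dN^j_s.\label{eqX}
\end{align}
Thus a spike of $j$ replaces $X^i$ by $(X^i+W_{ji})^+$, as in the generator of \cite{P}. We set
\[
\beta_i=\phi_i(0),\qquad y_i=\ell_ix^i,\qquad \mu_i=\beta_i+y_i,\qquad\lambda_{ij}=w_{ij}\ell_j,
\]
and define the outgoing and incoming path sums
\[
Z_n(i)=\sum_j(\lambda^n)_{ij},\qquad D_n(i)=\sum_j(\lambda^n)_{ji}.
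\]
Equation \eqref{eqX} gives
\begin{equation}\label{dom}
\phi_i(X^i_t)\le\mu_i+\sum_j\lambda_{ji}N^j_t .
\end{equation}

The \emph{$K$-system} is obtained by forbidding the neurons $j>K$ to spike. We compare it with a branching process $\B$ without deaths. In $\B$, individuals of type $i$ immigrate at rate $\mu_i$, and each individual of type $j$ has children of type $i$ at rate $\lambda_{ji}$.

For $i\le K$, let $\bar N^i$ count the atoms of $\pi^i$ below $\mu_i+\sum_{j\le K}\lambda_{ji}\bar N^j_{s-}$. This Markov chain has the law of the type counts in $\B$, once the types larger than $K$ and their descendants are removed. By \eqref{dom} and induction on the jumps, $N^i\le\bar N^i$ in the $K$-system. In particular, the $K$-system is defined for all times and its spike counts have finite means.

\begin{lemma}\label{basic}
In the $K$-system, put $n_j(t)=\E N^j_t$ and let $i\le K$. If $\kappa_i\ge0$ and $\kappa_i\phi_i\le a_i\ell_ig$, then for almost every $t$
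\begin{equation}\label{lin}
n_i'(t)+\kappa_in_i(t)\le\mu_i+\sum_j\lambda_{ji}n_j(t).
\end{equation}
For every bounded stopping time $\tau$,
\begin{equation}\label{quad}
\E\int_0^\tau\phi_i(X^i_s)^2ds\le y_i+\beta_i\E N^i_\tau+\sum_j\lambda_{ji}\E N^j_{\tau-}.
\end{equation}
\end{lemma}

\begin{proof}
We have $n_i'(t)=\E\phi_i(X^i_t)\le\beta_i+\ell_i\E X^i_t$. Dropping the reset and the inhibition in \eqref{eqX} gives $\ell_i\E X^i_t\le y_i-\kappa_in_i(t)+\sum_j\lambda_{ji}n_j(t)$. This proves \eqref{lin}.

Equation \eqref{eqX} at time $\tau-$ gives
\[
\int_{(0,\tau]}X^i_{s-}dN^i_s\le X^i_{\tau-}+\int_{(0,\tau)}X^i_{s-}dN^i_s\le x^i+\sum_jw_{ji}N^j_{\tau-}.
\]
Hence $\int_{(0,\tau]}\phi_i(X^i_{s-})dN^i_s\le y_i+\beta_iN^i_\tau+\sum_j\lambda_{ji}N^j_{\tau-}$. Since $N^i$ has intensity $\phi_i(X^i_{s-})$, taking expectations proves \eqref{quad}.
\end{proof}

\subsection{Non-explosiveness}\label{s1}

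In this subsection the total intensity is initially finite.

\begin{itemize}
\item \underline{Condition (S):} $\bar\mu:=\sum_i\mu_i<\infty$, and $Z_1(i)<\infty$ for every $i$.
\end{itemize}

By \eqref{dom}, the total intensity remains finite after finitely many spikes. The process is therefore determined spike by spike, up to the accumulation time $\zeta$ of the spikes. Let $N_t=\sum_iN^i_t$, with $N_t=\infty$ for $t\ge\zeta$. Following \cite{P}, we call the system \emph{non-explosive} if $\E N_t<\infty$ for all $t$. We consider three conditions on the excitatory weights.

\begin{itemize}
\item \underline{Condition (M):} There are numbers $\kappa_i\ge0$ with $\kappa_i\phi_i\le a_i\ell_ig$, and functions $z_n:\N\to\R_+$ with $z_0\equiv1$, such that
\[
\sum_j\lambda_{ij}z_n(j)\le\kappa_iz_n(i)+z_{n+1}(i)\quad\text{for all }i,n,\qquad\Big(\sum_i\mu_iz_n(i)\Big)^{1/n}=o(n).
\]
The simplest choice is $\kappa_i=0$ and $z_n=Z_n$.

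\item \underline{Condition (G):} Each neuron has a level $\|i\|\in\{0,1,\dots\}$, and $\|j\|\le\|i\|+1$ whenever $\lambda_{ij}>0$. The number $V_n$ of neurons of level at most $n$ is bounded by a polynomial in $n$. Moreover, for some $C>0$ and all $p>0$,
\[
Z_1(i)\le C(\|i\|+1)\log(\|i\|+2)\quad\text{for all }i,\qquad\sum_i\mu_i\|i\|^p<\infty .
\]

\item \underline{Condition (Q):} For every $i$ with $\mu_i>0$, all the $Z_n(i)$ are finite and
\[
\sum_{n\ge1}\ \sup_{k\ge n}Z_k(i)^{-1/k}=\infty .
\]
\end{itemize}

We first compare these with the hypotheses of \cite[Theorem 2.1]{P}. There the initial configuration is bounded, and condition (L) requires $\sum_i\ell_i$, $\sum_i\beta_i$ and $B:=\sup_i\sum_jv_{ij}\ell_j$ to be finite. In addition, one of the following holds for all $i$:
\begin{itemize}
\item[(A)] $\sum_jw_{ij}\le\sum_jv_{ij}$;
\item[(B)] $\sum_jW_{ij}>0$, $\phi_i\le c_ig$ and $\sum_jW_{ij}\ell_j\le a_i\ell_i/c_i$, for some $c_i>0$;
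\item[(C)] $\sum_jW_{ij}$ is positive, and bounded uniformly in $i$;
\item[(D)] $\sum_{j:|j-i|\le k}W_{ij}\le0$ for every $k$.
\end{itemize}

\begin{example}\label{ex1}
\underline{Example 1:} Under (L) and (B) we have $Z_1(i)\le\kappa_i+B$ with $\kappa_i=a_i\ell_i/c_i$. So (S) and (M) hold, with $z_n\equiv B^n$.

The proof in \cite{P} uses (A), (C) and (D) with each $W_{ij}$ multiplied by $\ell_j$. In that form, each of them together with (L) gives $\sup_iZ_1(i)<\infty$, which is again a case of (M). The same is true of the bound $\sup_i\sum_j|W_{ij}|\ell_j<\infty$, which corresponds to the hypothesis of \cite[Theorem 3.8]{P2}.

\underline{Example 2:} Without the factors $\ell_j$, conditions (A), (C) and (D) are not sufficient. Split $\N$ into consecutive blocks. Block $n\ge1$ consists, in this order, of an idle neuron $e_n$, of $2^n$ relays, and of a hub $k_n$. On block $n$ take $a_i=0$ and $\phi_i(x)=\epsilon_nx$, where $\epsilon_1=1$ and $\epsilon_{n+1}=8^{-n}\epsilon_n$. The non-zero weights are these:
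\begin{itemize}
\item the hub $k_n$ sends $4^n/\epsilon_n$ to each relay of block $n$;
\item each relay of block $n$ sends $1/\epsilon_{n+1}$ to $k_{n+1}$;
\item the hub and each relay of block $n$ send $-1/\epsilon_{n+1}$ to $e_{n+1}$.
\end{itemize}
Then (L) holds with $B=1$, and the $\ell_i$ are non-increasing, as in the labelling of \cite{P}. Each neuron sends as much inhibition as excitation, and its inhibitory target is at least as close as its excitatory targets. So (A) and (D) hold.

Start with potential $1$ at $k_1$ and $0$ elsewhere, and let $T_n$ be the first spike time of $k_n$. From $T_n$ until its own first spike, each relay of block $n$ has intensity at least $4^n$. All of them have therefore spiked after a further mean time of at most $2^n4^{-n}$. At that moment $k_{n+1}$ has either spiked or has intensity at least $2^n$. Thus $\E(T_{n+1}-T_n)\le2^{1-n}$, and $\zeta<\infty$ almost surely.

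To obtain (C) instead, let every neuron of block $n$ send an additional weight $1$ to $k_{n+1}$. The argument is unchanged.

\underline{Example 3:} Take $\phi_i(x)=\ell_ix$, $a_i=0$, $\mu_i=\I_{\{i=1\}}$ and $\lambda_{i,i+1}=\lambda_{i+1,i}=i\log(i+1)$, with no other excitation. Condition (G) holds with $\|i\|=i$. Since $Z_n(1)^{1/n}/n\to\infty$, condition (M) fails. The mean size $\sum_nZ_n(1)t^{n+1}/(n+1)!$ of $\B$ is infinite for every $t>0$, so the non-explosiveness of this system depends on the reset.
\end{example}

The following lemma is used for both (G) and (Q).

\begin{lemma}\label{front}
Let $0<s_1\le\dots\le s_l$. Let $\mathcal C\subset\{0,\dots,l\}$ contain $0$, $l$ and every $n$ with $s_n<s_{n+1}$. Let $U_0,\dots,U_l\ge0$ be measurable functions such that $U_n\le1$ for $n\in\mathcal C$ and
\[
U_n(t)\le s_{n+1}\int_0^tU_{n+1}(u)du\qquad(n<l,\ t\ge0).
\]
If $0\le m\le l$ and $et\le\sum_{k=m+1}^l1/s_k$, then $U_n(t)\le e^{n-m}$ for all $n\in\mathcal C$.
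\end{lemma}

\begin{proof}
Put $t_n=\sum_{k=n+1}^l1/(es_k)$. Let $\nu$ be the piecewise linear function on $[0,t_0]$ with $\nu(t_n)=n$, and let $f_n=e^{n-\nu}$. Since $\nu\ge m$ on $[0,t_m]$, it suffices to prove that $U_n\le f_n$ on $[0,t_0]$ for $n\in\mathcal C$. This holds for $n=l$, because $f_l\ge1$.

Let $c<c'$ be consecutive elements of $\mathcal C$, and assume the bound for $c'$. We have $s_{c+1}=\dots=s_{c'}$, and $-\nu'\ge es_{c+1}$ almost everywhere on $[0,t_c]$. On that interval, therefore, $f_n'\ge s_{n+1}f_{n+1}$ for $c\le n<c'$. Integrating for $n=c'-1,\dots,c$ in turn gives $U_n\le f_n$ on $[0,t_c]$. On $[t_c,t_0]$ we have $U_c\le1\le f_c$.
\end{proof}

\begin{theorem}\label{total}
Assume (S). The inhibitory weights are arbitrary.

(i) Under (M) the system is non-explosive, and
\[
\E N_t\le\sum_{n\ge0}\frac{t^{n+1}}{(n+1)!}\sum_i\mu_iz_n(i).
\]

(ii) Under (G) the system is non-explosive.

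(iii) Under (Q), almost surely $N_t<\infty$ for all $t$.
\end{theorem}

\begin{proof}
Any finite initial sequence of spikes is shared by the $K$-system once $K$ is large. So $N_t$ is at most the lower limit of the spike counts of the $K$-systems. By Fatou's lemma, it suffices to bound these counts uniformly in $K$.

(i) Put $p_i(u)=\sum_nz_n(i)u^n/n!$. By (M), $p_i$ is entire when $\mu_i>0$, and for $u\ge0$
\begin{equation}\label{dual}
\sum_j\lambda_{ij}p_j(u)\le\kappa_ip_i(u)+p_i'(u).
\end{equation}
Hence $p_j$ is entire for every $j$ that can be reached from $\{i:\mu_i>0\}$ by an excitatory path. By \eqref{dom}, no other neuron spikes. Summing over the reachable $i\le K$ and using \eqref{lin} and \eqref{dual}, we get
\[
\frac d{ds}\sum_in_i(s)p_i(t-s)\le\sum_i\mu_ip_i(t-s).
\]
Since $n_i(0)=0$ and $p_i(0)=1$, integration over $[0,t]$ gives the stated bound. It is finite by (M).

(ii) Fix $t>0$ and put $s_k=Ck\log(k+1)$. In the $K$-system, let $\tau_0=0$. For $n\ge1$, let $\tau_n$ be the first spike time of a neuron of level at least $n$.

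We first estimate $\PP(\tau_n\le t)$. Consider an individual of $\B$ of type $i$ born at time $0$. Let $u_i(t)$ be the probability that it, or a descendant born by time $t$, has level at least $n$. For $\|i\|<n$, a union bound over its children gives
\begin{equation}\label{union}
u_i(t)\le\sum_j\lambda_{ij}\int_0^tu_j(s)ds .
\end{equation}
So Lemma \ref{front} applies to $U_k=\sup_{\|i\|\le k}u_i$, with $\sup\emptyset=0$, $l=n$ and $\mathcal C=\{0,\dots,n\}$.

Choose $\theta\in(0,1)$ with $C^{-1}\log(1/\theta)>et$, and let $m=\lfloor n^\theta\rfloor$. As $n\to\infty$, the sum $\sum_{k=m+1}^n1/s_k$ tends to $C^{-1}\log(1/\theta)$. For large $n$, a union bound over the immigrants therefore gives
\begin{equation}\label{tail}
\PP(\tau_n\le t)\le t\sum_i\mu_iu_i(t)\le t\bar\mu e^{-m/2}+t\sum_{\|i\|>m/2}\mu_i .
\end{equation}
The right-hand side does not depend on $K$ and decays faster than every power of $n$.

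We next use the reset. Put
\[
\Phi_n(s)=\sum_{i\le K,\ \|i\|\le n}\phi_i(X^i_s),\qquad\sigma=\tau_{n+1}\wedge t,\qquad J_n=\E\int_0^\sigma\Phi_n(s)^2ds .
\]
No neuron of level above $n$ spikes strictly before $\sigma$. By the Cauchy--Schwarz inequality and \eqref{quad},
\[
J_n\le V_n\Big(\bar\mu+(\bar\mu+s_{n+1})\sum_{\|j\|\le n}\E N^j_\sigma\Big)\le V_n\Big(\bar\mu+(\bar\mu+s_{n+1})\sqrt{tJ_n}\Big).
\]
The first inequality shows that $J_n<\infty$. The second then bounds $J_n$ by a polynomial in $n$ that does not depend on $K$.

The intervals $[\tau_n,\tau_{n+1})$ cover $[0,t]$, and all spikes in the $n$-th one have level at most $n$. Counting separately a spike at $\tau_n$, we obtain
\begin{align*}
\E N_t&\le\sum_{n\ge0}\Big(\PP(\tau_n\le t)+\E\int_{\tau_n\wedge t}^{\tau_{n+1}\wedge t}\Phi_n(s)ds\Big)\\
&\le\sum_{n\ge0}\Big(\PP(\tau_n\le t)+\sqrt{t\,\PP(\tau_n\le t)J_n}\Big).
\end{align*}
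By \eqref{tail}, this is bounded uniformly in $K$.

(iii) It suffices to show that $\B$ is finite at all times. Now let $u_j(t)$ be the probability that an individual of type $j$ born at time $0$ has infinitely many descendants by time $t$. By (S) it has finitely many children by then, so \eqref{union} holds for every type. There are also finitely many immigrants by time $t$. It remains to prove that $u_i=0$ when $\mu_i>0$.

Write $Z_n=Z_n(i)$ and $A_n=\sum_j(\lambda^n)_{ij}u_j$. Then $A_0=u_i$, $A_n\le Z_n$ and $A_n(t)\le\int_0^tA_{n+1}$. In particular $u_i(t)\le Z_nt^n/n!$, which settles the case $\liminf Z_n^{1/n}<\infty$.

Otherwise, let $M_n=s_1\cdots s_n$ be the largest log-convex minorant of $(Z_n)$, with $M_0=1$. The new sequence $(s_n)$ is non-decreasing and unbounded, and $M_n=Z_n$ whenever $s_n<s_{n+1}$. Since $M_n^{1/n}$ is non-decreasing, $\sup_{k\ge n}Z_k^{-1/k}\le M_n^{-1/n}$. Carleman's inequality $\sum_nM_n^{-1/n}\le e\sum_n1/s_n$ and (Q) give $\sum_n1/s_n=\infty$.

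Apply Lemma \ref{front} to $U_n=A_n/M_n$ and $\mathcal C=\{n\le l:M_n=Z_n\}$, for arbitrarily large $l$ with $M_l=Z_l$. It gives $u_i(t)\le e^{-m}$ for every $m$.
\end{proof}

The three growth conditions are sharp in the following sense.

\begin{prop}\label{sharp}
Let $b_n>0$, with $b_0=1$. Among the systems with $\phi_i(x)=2^{-i}x$, $\mu_i=\I_{\{i=1\}}$, no drift and no inhibition, the following hold.

(i) If $b_n^{1/n}$ is not $o(n)$, there is one with $Z_n(1)=b_n$ for all $n$ and $\E N_t=\infty$ for some $t$.

(ii) For each $\epsilon>0$, there is one with $\zeta<\infty$ almost surely that satisfies (G) with $\log^{1+\epsilon}$ in place of $\log$.

(iii) If $\sum_n\sup_{k\ge n}b_k^{-1/k}<\infty$, there is one with $Z_n(1)\le b_n$ for all $n$ and $\zeta<\infty$ almost surely.
\end{prop}

\begin{proof}
For (i), take a tree directed away from the root $1$. Each neuron of generation $n-1$ has $d_n$ children and is joined to them with $\lambda$-weight $\theta_n=b_n/(b_{n-1}d_n)$. Choose $d_n$ so large that $\theta_n\le1$. A neuron of generation $n$ spikes once, at a sum of independent exponential times with rates $1,\theta_1,\dots,\theta_n$. This sum is at most $t$ with probability at least $e^{-t}\theta_1\cdots\theta_nt^{n+1}/(n+1)!$. Hence $\E N_t\ge e^{-t}\sum_nb_nt^{n+1}/(n+1)!$, which diverges for large $t$.

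For the other two parts, take a directed chain with $\lambda_{n,n+1}=\theta_n$, so that $\E\zeta=1+\sum_n1/\theta_n$. In (ii), let $\theta_n=n\log^{1+\epsilon}(n+1)$. In (iii), let $\theta_n=\inf_{k\ge n}b_k^{1/k}$, so that $Z_n(1)\le\theta_n^n\le b_n$.
\end{proof}

\subsection{Local non-explosiveness}\label{s2}

We now drop (S). By \eqref{quad}, the input of a neuron bounds the square of its intensity. This leads to the quadratic term in the following condition.

\begin{itemize}
\item \underline{Condition (R):} There are numbers $r_i\in(0,\infty)$ and a constant $C$ such that, for all $i$,
\[
\beta_i\le Cr_i\qquad\text{and}\qquad y_i+\sum_j\lambda_{ji}r_j\le Cr_i(1+r_i).
\]
\item \underline{Condition (I):} For these numbers, $\sum_jv_{ji}r_j<\infty$ for every $i$.
\end{itemize}

Condition (I) involves no uniformity in $i$. It holds whenever each neuron has finitely many inhibitory inputs, whatever their sizes.

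\begin{example}
\underline{Example 1:} If \eqref{PUS} holds and $(\ell_i)$ and $(\mu_i)$ are bounded, then (R) and (I) hold with $r_i=1$.

\underline{Example 2:} Put $\tilde\lambda_{ji}=|W_{ji}|\ell_i$. In our notation, Assumption 4 of \cite{DFH} with constant kernels asks for $p_i>0$ such that $\sum_i\mu_ip_i<\infty$ and $\sum_i\tilde\lambda_{ji}p_i\le Cp_j$. Choose a positive row vector $\mu'\ge\mu$ with $\sum_i\mu'_ip_i<\infty$. Then $r=\sum_n(2C)^{-n}\mu'\tilde\lambda^n$ is finite, $r\ge\mu$ and $r\tilde\lambda\le2Cr$. So (R) and (I) hold, even without the quadratic term.
\end{example}

\begin{theorem}\label{local}
Under (R) and (I) there is a solution started from $x$ such that
\begin{equation}\label{bound}
\E N^i_t\le r_ie^{3Ct}\qquad\text{for all }i\text{ and }t.
\end{equation}
Under (R) alone, this bound holds in every $K$-system.
\end{theorem}

\begin{proof}
\emph{Step 1: the bound.} In the $K$-system, let $\gamma(t)=\max\{1,\max_{i\le K}n_i(t)/r_i\}$. If $r_i<1$, then \eqref{lin} with $\kappa_i=0$ gives $n_i(t)/r_i\le3C\int_0^t\gamma$. If $r_i\ge1$, then \eqref{quad} gives
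\[
n_i(t)^2\le t\,\E\int_0^t\phi_i(X^i_s)^2ds\le3Ct\,\gamma(t)r_i^2 ,
\]
so $\gamma(t)\le3Ct$ when such an $i$ attains the maximum. In every case $\gamma(t)\le1+3C\int_0^t\gamma$, and Gronwall's inequality gives \eqref{bound}.

\emph{Step 2: a limit for the spikes.} Realise all the $K$-systems on the canonical space $(\Omega,\PP)$ of $\pi$. For $p=(i,m,n)\in\N^3$, let $(T_p,Y_p)$ be the $n$-th atom of $\pi^i$ in the strip $\R_+\times(m-1,m]$. The times $T_p$ are almost surely distinct. The height $Y_p$ is uniform on $(m-1,m]$ and independent of $\F_{T_p-}$. Let $\xi^K_p\in\{0,1\}$ indicate whether this atom is a spike of the $K$-system.

Let $\Xi=\{0,1\}^{\N^3}$. Along a diagonal subsequence, $\I_{\{\xi^K\in\Gamma\}}$ converges weakly in $L^2(\PP)$ for each of the countably many cylinder sets $\Gamma\subset\Xi$. Almost surely, the limits are non-negative and finitely additive in $\Gamma$, with total mass one. By Kolmogorov's extension theorem they define a kernel from $\Omega$ to $\Xi$, and hence a probability $\Q$ on $\Omega\times\Xi$ with first marginal $\PP$.

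Call an event \emph{finitary} if it depends on $\omega$ and on finitely many coordinates of $\xi$. Along the subsequence,
\begin{equation}\label{stable}
\PP\big((\omega,\xi^K)\in E\big)\to\Q(E)\qquad\text{for every finitary }E.
\end{equation}
Under $\Q$, let $N^i$ count the atoms of $\pi^i$ with $\xi_p=1$. Applying \eqref{stable} to finite partial sums shows that $N^i$ satisfies \eqref{bound}.

Let $\F_t$ be generated by $\pi$ up to time $t$ and by the variables $\xi_p\I_{\{T_p\le t\}}$. It is independent of $\pi$ after time $t$. Indeed, this holds for each $K$ and can be tested on finitary events.

\emph{Step 3: the potentials.} Given $(\omega,\xi)$, let $X^{i,l}$ start at $x^i$, follow the drift, and respond only to the spikes with index in $\{1,\dots,l\}^3$. Fix $i$, $t$ and $\delta>0$. Let $g_M$ be the Lipschitz constant of $g$ on $[0,M]$. For $k\ge i$, consider the event on which
\begin{enumerate}
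\item $x^i+\sum_j|W_{ji}|N^j_t\le M$;
\item $\sum_{j>k}|W_{ji}|N^j_t\le\delta e^{-a_ig_Mt}$;
\item all spikes of the neurons $j\le k$ in $[0,t]$ have index in $\{1,\dots,l\}^3$.
\end{enumerate}
The maps $u\mapsto0$ and $u\mapsto(u+W_{ji})^+$ are $1$-Lipschitz, and the second moves $u\ge0$ by at most $|W_{ji}|$. On $[0,M]$, the flow expands distances by at most $e^{a_ig_Mt}$. On this event, therefore,
\[
\sup_{s\le t}|X^{i,l}_s-X^{i,l'}_s|\le\delta\qquad\text{for all }l'\ge l.
\]

By choosing $M$, then $k$, then $l$, we can make the probability of this event arbitrarily close to one, both under $\Q$ and uniformly over the $K$-systems. For (1) and (2), use \eqref{bound} and $\sum_j|W_{ji}|r_j<\infty$, which follows from (R) and (I). For (3) under $\Q$, use $N^j_t<\infty$. For (3) in the $K$-systems, note that by \eqref{dom} the spikes of $j$ in $[0,t]$ have heights at most $\mu_j+\sum_{j'}\lambda_{j'j}N^{j'}_t$. The mean of this quantity is bounded in $K$.

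Thus, $\Q$-almost surely, $X^{i,l}$ converges locally uniformly to an adapted c\`adl\`ag process $X^i$. It satisfies \eqref{eqX} by dominated convergence. In the $K$-system, $X^{i,l}$ converges to the potential of that system, and the convergence in probability is uniform in $K$.

\emph{Step 4: equation \eqref{eqN}.} Fix $p=(i,m,n)$, and put
\[
\Delta=\phi_i(X^i_{T_p-})-Y_p,\qquad\Delta_l=\phi_i(X^{i,l}_{T_p-})-Y_p .
\]
The law of $T_p$ is fixed, so by Step 3, $\Delta_l\to\Delta$ in probability under $\Q$ and uniformly over the $K$-systems.

For $K\ge i$, the $K$-system satisfies $\xi_p=\I_{\{\Delta\ge0\}}$. It also satisfies $\PP(|\Delta|\le2\epsilon)\le4\epsilon$, by the independence of $Y_p$. So for large $l$ the finitary event
\[
\{\xi_p\ne\I_{\{\Delta_l\ge0\}}\}\cup\{|\Delta_l|\le\epsilon\}
\]
has probability at most $5\epsilon$ for all $K\ge i$. By \eqref{stable}, the same holds under $\Q$. Letting $l\to\infty$ and then $\epsilon\to0$, we get $\xi_p=\I_{\{\Delta\ge0\}}$, $\Q$-almost surely. This is \eqref{eqN}.
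\end{proof}

We define the radical \eqref{rad} as the increasing limit $R_i\in[1,\infty]$ of
\[
R^{(0)}_i=0,\qquad R^{(k+1)}_i=\Big(1+\sum_j\lambda_{ji}R^{(k)}_j\Big)^{1/2}.
\]
It satisfies $R_i^2=1+\sum_j\lambda_{ji}R_j$. By induction, $R\le r$ for every $r\ge0$ such that
\begin{equation}\label{super}
1+\sum_j\lambda_{ji}r_j\le r_i^2\qquad\text{for all }i.
\end{equation}

\begin{cor}\label{radical}
Assume that $\sup_i\mu_i<\infty$, and that $R_i<\infty$ and $\sum_jv_{ji}R_j<\infty$ for every $i$. Then there is a solution with $\E N^i_t<\infty$ for all $i$ and $t$. Moreover, $R_i$ is finite whenever
\begin{equation}\label{dexp}
\sum_{n\ge0}2^{-n}\log\big(2+D_n(i)\big)<\infty .
\end{equation}
\end{cor}

\begin{proof}
The first assertion is Theorem \ref{local} with $r=R$. For the second, fix $k$, write $D_n=D_n(i)$, and put $A_n=\sum_j(\lambda^n)_{ji}R_j^{(k-n)}$ for $n\le k$. By the Cauchy--Schwarz inequality, $A_n^2\le D_n(D_n+A_{n+1})$ for $n<k$. Hence
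\[
1+A_n\le(2+D_n)(1+A_{n+1})^{1/2}.
\]
Since $A_k=0$ and $A_0=R_i^{(k)}$, the series \eqref{dexp} bounds $\log(1+R_i^{(k)})$ for every $k$.
\end{proof}

For instance, \eqref{dexp} holds on the chain $\lambda_{i,i+1}=\lambda_{i+1,i}=\exp(b^i)$ for any $1<b<2$. By contrast, the condition of \cite{DFH} forces $\sup_{i,j}\lambda_{ij}\lambda_{ji}<\infty$.

\subsection{A necessary and sufficient condition}\label{s3}

A converse requires lower bounds on the activity. We use two conditions.

\begin{itemize}
\item \underline{Condition (H):} All the weights are non-negative. There are constants $c,C>0$ such that, for all $i$ and $u\ge0$,
\[
\phi_i(u)\ge c(1+u),\qquad\beta_i\le C,\qquad\ell_i\le C,\qquad a_ig(u)\le Cu .
\]
\item \underline{Condition (T):} There are numbers $q_i\in[1,\infty)$ such that
\[
q_j\max\{W_{ji},1/W_{ji}\}\le q_i^2\qquad\text{whenever }W_{ji}>0 .
\]
\end{itemize}

If all the non-zero weights lie in $[1/q,q]$, then (T) holds with $q_i=q$. Neither condition restricts the directed graph of the synapses.

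\begin{theorem}\label{iff}
Under (H) and (T), the following are equivalent.

(a) $R_i<\infty$ for every $i$.

(b) From every bounded configuration there is a solution with $\E N^i_t<\infty$ for all $i$ and $t$.

(c) From some configuration there is a solution defined for all $t\ge0$.
\end{theorem}

\begin{proof}
Corollary \ref{radical} shows that (a) implies (b), and (b) implies (c). Assume (c). We shall build a finite solution of \eqref{super} from the waiting times of the neurons.

Call $h>0$ a \emph{waiting bound} for $i$ if
\[
\PP(N^i_{t+h}=N^i_t\mid\F_t)\le\tfrac12\quad\text{almost surely, for every }t\ge0 .
\]
Let $h_i$ be the infimum of the waiting bounds. Every atom of $\pi^i$ of height at most $c$ is a spike, so $h_i\le1/c$. Since $N^i$ is a finite counting process, $\PP(N^i_h=0)\to1$ as $h\to0$, so $h_i>0$. By right continuity, $h_i$ is itself a waiting bound.

\emph{Step 1: a large input forces a spike.} Fix $i$ and write $I(t,h)=\sum_jW_{ji}(N^j_{t+h}-N^j_t)$. Suppose that $h\le1$ and that
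\begin{equation}\label{input}
\PP\big(I(t,h)\ge1/h\mid\F_t\big)\ge\tfrac13\quad\text{almost surely, for every }t\ge0 .
\end{equation}
If $I(t,h)\ge1/h$ and $i$ does not spike in $(t,t+2h]$, then (H) gives $X^i\ge e^{-2C}/h$ on $[t+h,t+2h]$. In that case $\pi^i$ has no atom in the box
\[
(t+h,t+2h]\times[0,ce^{-2C}/h].
\]
This box contains an atom with probability $p=1-\exp(-ce^{-2C})$, independently of $\F_{t+h}$. So, given $\F_t$, neuron $i$ spikes in $(t,t+2h]$ with probability at least $p/3$. Choose $k$ with $(1-p/3)^k\le1/2$. Iterating over $k$ consecutive intervals gives $h_i\le2kh$.

From now on, let
\[
h=h_i/\Theta,\qquad\Theta=\max\{4k,1/c\}.
\]
Then $h\le1$ and $h_i>2kh$, so \eqref{input} is false. Note that $\Theta$ depends only on $c$ and $C$. Put $\bar w_j=W_{ji}\wedge1$.

\emph{Step 2: spontaneous inputs.} We claim that
\begin{equation}\label{slow}
\sum_j\bar w_j\le\frac8{ch^2}.
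\end{equation}
Otherwise the sum over some finite set $F$ exceeds this bound. Let
\[
G=\sum_{j\in F}\bar w_j\,\pi^j\big((t,t+h]\times[0,c]\big)\le I(t,h).
\]
This variable is independent of $\F_t$. Its mean is at least $8/h\ge8$, and its variance is at most its mean. By Chebyshev's inequality, $G\ge4/h$ with probability at least $1/2$. This gives \eqref{input}, a contradiction.

\emph{Step 3: inputs from faster neurons.} We claim that
\begin{equation}\label{fast}
\sum_{j:\,h_j\le h}\frac{\bar w_j}{h_j}\le\frac8{h^2}.
\end{equation}
Otherwise the sum over some finite set $F$ of such $j$ exceeds this bound. For $j\in F$, choose $m_j=\lfloor h/h_j\rfloor\ge h/(2h_j)$ disjoint intervals of the form $(u,u+h_j]$ in $(t,t+h]$. Let $G_j$ be the number of them that contain a spike of $j$, and set
\[
G=\sum_{j\in F}\bar w_jG_j,\qquad S=\sum_{j\in F}\bar w_jm_j>4/h .
\]
Then $0\le G\le S$. Since each $h_j$ is a waiting bound, $\E(G\mid\F_t)\ge S/2$. It follows that $\PP(G\ge S/4\mid\F_t)\ge1/3$, whatever the dependence between the neurons. As $G\le I(t,h)$, we again obtain \eqref{input}, a contradiction.

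\emph{Step 4: a solution of \eqref{super}.} We square \eqref{fast} for the terms with $h_j\le h$. For the others we use \eqref{slow} and $\bar w_j\le1$. This gives
\[
\sum_j\frac{\bar w_j^2}{h_j^2}\le\frac{64}{h^4}+\frac8{ch^4}=\frac{C_1}{h_i^4},\qquad C_1=(64+8/c)\Theta^4 .
\]
Condition (T) gives $W_{ji}q_j\le\bar w_j^2q_i^2$, both when $W_{ji}\ge1$ and when $W_{ji}<1$. Define $r_j=Aq_j/h_j^2$, with a constant $A$. Since $\lambda_{ji}\le CW_{ji}$,
\[
\sum_j\lambda_{ji}r_j\le CAq_i^2\sum_j\frac{\bar w_j^2}{h_j^2}\le\frac{CC_1}A\,r_i^2 .
\]
Also $r_i\ge Ac^2$. Therefore \eqref{super} holds once $A\ge\max\{2CC_1,2/c^2\}$. Hence $R_i\le r_i<\infty$ for every $i$.
\end{proof}

\begin{example}
In both examples, $\phi_i(u)=1+u$ and there is no drift.

\underline{Example 1:} Take a tree directed towards its root. Each neuron at distance $n-1$ from the root receives unit weights from $d_n\ge1$ neurons at distance $n$. Then a solution exists if and only if
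\[
\sum_{n\ge1}2^{-n}\log d_n<\infty .
\]
Indeed, iterating $R_i^2\ge\sum_j\lambda_{ji}R_j$ shows that this series is a lower bound for $\log R$ at the root. Conversely, $D_n(i)=d_{k+1}\cdots d_{k+n}$ for $i$ at distance $k$, so convergence of the series gives \eqref{dexp} for all $i$.

Thus \eqref{dexp} is exact on these trees, and its base $2$ cannot be increased. If the series diverges and the root sends a unit weight to one of its neighbours, then (C) holds and there is still no solution. So the single-neuron statement \cite[Theorem 2.2(i)]{P} also needs a further hypothesis.

\underline{Example 2:} Condition (T) cannot simply be omitted. For each $n$, let a neuron $j_n$ with no input send weight $16^n$ to a neuron $k_n$, and let $k_n$ send weight $2^{-n}$ to neuron $1$. Then $R_{k_n}\ge4^n$, so $R_1=\infty$.

Start from the zero configuration. Apart from its atoms of height at most $1$, neuron $k_n$ spikes at most once for each spike of $j_n$. Hence $\E N^{k_n}_t\le2t$. The input of neuron $1$ is therefore finite, and a solution can be constructed layer by layer.
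\end{example}

\end{document}
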